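# The Complexity–Entropy Diagram of Loop-Free Hidden Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marzen and Crutchfield calculated the statistical complexity and entropy rate of processes generated by finite unifilar hidden semi-Markov models. We determine which pairs of values occur at a given event rate and alphabet size. We keep their assumption that no dwell-time density is eventually Poisson or eventually $\Delta$-Poisson, and we let dwell times depend on both the hidden state and the symbol. The statistical complexity then obeys a sharp lower bound that increases with the entropy rate. Only semi-Markov processes with Gompertz dwell times attain it. For two symbols the bound has a closed form. For every larger alphabet it has a corner, at which the optimal process breaks the symmetry among symbols discontinuously. Without the assumption on dwell times there is no lower bound.

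## I. Introduction

Shannon's entropy rate $h_\mu$ measures how fast a process produces information [1]. The statistical complexity $C_\mu$, the entropy of the causal states, measures how much information an optimal predictor stores [2, 3]. The set of pairs $(h_\mu,C_\mu)$ realized by a class of processes is its *complexity–entropy diagram*. A survey of such diagrams found no universal relation between structure and randomness [4]. In discrete time, for instance, independent symbols have $C_\mu=0$ at every entropy rate.

Predicting a continuous-time process usually requires a clock. Marzen and Crutchfield showed that the causal states of a unifilar hidden semi-Markov process form connected counters, each tracking the time since the last event, and they derived expressions for $C_\mu$ and $h_\mu$ [5]. Related work treats renewal processes, model neurons, and estimation from data [6–8]. These studies evaluate the two quantities for a given process. They leave open how small $C_\mu$ can be made, at fixed $h_\mu$, by a good choice of hidden states and dwell times.

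We answer this for the *loop-free* processes, those whose dwell-time densities are neither eventually Poisson nor eventually $\Delta$-Poisson. Let $\mu$ be the event rate, and define the dimensionless quantities

$$c=C_\mu+\log\mu,\qquad h=h_\mu/\mu+\log\mu .$$

For $K$ symbols, with dwell times allowed to depend on state and symbol, the diagram is exactly

$$h<1+\log(K-1),\qquad c\ge\Gamma_K(h).$$

We find $\Gamma_2$ in closed form. It also bounds the two expressions of Ref. [5] on any alphabet. For $K\ge3$, we find $\Gamma_K$ in closed form above a critical entropy. Below it, $\Gamma_K$ is a minimum over a number of parameters that is bounded independently of $K$. The transition between the two regimes is first order. For large alphabets, giving up a fixed amount $d$ of entropy per event lowers the least complexity from about $\log K$ to about $e^{-d}\log K$.

The closest earlier result we know concerns a single density. Rao, Chen, Vemuri, and Wang bounded the integral $-\int\Phi\log\Phi$ of a survival function below in terms of the differential entropy [9]. For two symbols with a common dwell-time density, their inequality reads $c\ge\log2+e^{h-1-\gamma}$, where $\gamma$ is Euler's constant. It is strictly weaker than ours at every $h$. Our one-density calculation is of a known type, namely entropy maximization under a constraint on the survival function [10]. The main new steps are the reduction from arbitrary hidden states and the optimization over symbol statistics. The first uses a rearrangement inequality going back to Lorentz [11]. The second uses the cubic-term argument familiar from the mean-field Potts model [12].

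Section II defines the processes. Section III removes the hidden states, Sec. IV determines the diagram, and Sec. V analyzes the transition.

## II. Hidden Semi-Markov Processes and Their Counters

A realization is a sequence of events $(x_n,\tau_n)$. The symbol $x_n$ belongs to an alphabet of size $K\ge2$, lasts for a time $\tau_n$, and differs from $x_{n-1}$. Logarithms are natural, $\eta(v)=-v\log v$, and $\mathrm H$ denotes discrete or differential entropy as appropriate.

A *unifilar hidden semi-Markov model* has finitely many hidden states $g$, forming an irreducible chain. In state $g$ it emits $x$ with probability $T_g^{(x)}$, draws a duration from a density $\phi_{g,x}$ of finite mean, and moves to a state determined by $(g,x)$. The process is stationary, and we assume with Ref. [5] that its past determines the hidden state $\mathcal G$. The text of Ref. [5] takes $\phi_{g,x}$ independent of $x$, while its Fig. 2 allows the dependence. Our lower bounds cover both conventions.

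The entropy rate is the event rate times the entropy per event (compare Ref. [13]):

$$h_\mu=\mu\,\mathrm H[X|\mathcal G]+\mu\,\mathrm H[\mathcal T|\mathcal G,X]. \tag{1}$$

Here $(\mathcal G,X,\mathcal T)$ describes a typical event. The expression in Theorem 2 of Ref. [5] is the second term alone, which we call the *timing entropy rate*. The first term vanishes for $K=2$, but not in general.

A *counter* is a pair $i=(g,x)$ with $T_g^{(x)}>0$. Let $\pi_i$ be the fraction of events that use it, and put $\Phi_i(t)=\int_t^\infty\phi_i$. Its *points* are the pairs $(i,t)$ with $\Phi_i(t)>0$, where $t$ is the time since the event began. They have stationary density $\mu\pi_i\Phi_i(t)$. Two points are equivalent if they give the same distribution over futures. The equivalence classes are the causal states.

The model is *loop-free* if no two points of the same counter are equivalent. An equivalence $(i,t)\sim(i,t+\Delta)$ says that $\phi_i(s+\Delta)$ is a positive constant times $\phi_i(s)$ for almost all $s>t$. Loops are therefore the eventually Poisson and eventually $\Delta$-Poisson cases excluded in Ref. [5].

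Points of different counters may still be equivalent, provided their symbols agree. If $(i,t)\sim(j,t')$, conditioning on the event lasting a further time $s$ gives $(i,t+s)\sim(j,t'+s)$. In a loop-free model the offset $t'-t$ is then determined by $i$ and $j$, since two offsets would give a loop in $j$.

Number the counters, and represent each causal state by its point on the lowest-numbered counter. The state space becomes a finite union of intervals, into which every counter maps injectively by a piecewise translation. If $J$ is the stationary density on these intervals, the statistical complexity is

$$C_\mu=\int\eta(J). \tag{2}$$

When no counters merge, this is the expression in Proposition 1 of Ref. [5]. In general it is at most that expression, since merging adds densities.

Neither $c$ nor $h$ depends on the unit of time. We take $\mu=1$ unless stated otherwise, and consider finite values of $c$ and $h$.

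## III. Causal Architecture

Merging counters saves memory, and after a merger the causal state no longer determines the time since the last event. We first show that the causal state still has at least as much entropy as that time and the current symbol together.

A *profile* consists of the following:

- A distribution $P_{xy}$ on pairs of distinct symbols, with both marginals equal to some $\pi$. Necessarily $\pi_x\le1/2$.
- Dwell-time densities $\phi_x$, with survival functions $\Phi_x$, such that $\sum_x\pi_x\int\Phi_x=1$.

Its entropy and complexity are

$$\hat h=\mathrm H[P]-\mathrm H[\pi]+\sum_x\pi_x\mathrm H[\phi_x],\qquad \hat c=\sum_x\int_0^\infty\eta\big(\pi_x\Phi_x(t)\big)\,dt .$$

The profile of a process is given by the distribution of two consecutive symbols and the densities of $\mathcal T$ given $X=x$. We call a process *semi-Markov* if its symbols form a Markov chain and each duration depends only on its own symbol.

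**Proposition 1.** *Every loop-free process satisfies $c\ge\hat c$ and $h\le\hat h$. If $h=\hat h$, the process is semi-Markov. A loop-free semi-Markov process has $(h,c)=(\hat h,\hat c)$.*

**Proof.** An event with symbol $x$ sweeps out a random set $A$ of causal states. It visits no state twice, so $A$ has length $|A|=\mathcal T$. On the states with symbol $x$ we thus have $J=\pi_xj$, where $j(\sigma)=\Pr(\sigma\in A\mid X=x)$. In particular, $\int j=\int\Phi_x$.

Fix $0<u<1$ and let $B=\{j>u\}$, a set of finite length. With expectations conditioned on $X=x$,

$$\int(j-u)_+=\mathbb E|A\cap B|-u|B|\le\mathbb E\min(\mathcal T,|B|)-u|B|=\int_0^{|B|}(\Phi_x-u)\le\int(\Phi_x-u)_+ .$$

For $0\le v\le1$ we have

$$\eta(v)=\int_0^1\big[(1-u)v-(v-u)_+\big]\frac{du}{u},$$

and the integrand is nonnegative. Exchanging integrals gives $\int\eta(j)\ge\int\eta(\Phi_x)$. Since $\eta(\pi_xv)=\pi_x\eta(v)+v\eta(\pi_x)$, summing over $x$ proves $c\ge\hat c$.

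Next, $X_1$ is independent of $X_0$ given $\mathcal G_1$. Hence

$$\mathrm H[X_1|\mathcal G_1]\le\mathrm H[X_1|X_0],\qquad \mathrm H[\mathcal T|\mathcal G,X]\le\mathrm H[\mathcal T|X],$$

and so $h\le\hat h$. Equality forces $T^{(x)}_{\mathcal G_1}=\Pr(X_1=x|X_0)$ almost surely and $\phi_{g,x}=\phi_x$, which is the semi-Markov property. Finally, the causal states of a loop-free semi-Markov process are the pairs $(x,t)$, with density $\pi_x\Phi_x(t)$. ∎

Put $h_{\max}=1+\log(K-1)$. The exponential density uniquely maximizes entropy at unit mean, and it has loops. Every loop-free process therefore has $h<h_{\max}$.

The restriction to loop-free processes cannot be dropped.

**Proposition 2.** *If eventually $\Delta$-Poisson densities are allowed, then $c$ is unbounded below at every $h<h_{\max}$.*

**Proof.** Choose each symbol uniformly among the $K-1$ allowed ones. Let each duration be $N+wU$, where $N$ is geometric on $\{0,1,\dots\}$ with mean $m$, $U$ is independent and uniform on $[0,1]$, and $0<w<1$. Here $\mu=1/(m+w/2)$.

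The causal states are $(x,t\bmod1)$, so $C_\mu\le\log K$ and $c\le\log(K/m)$. Also,

$$h=\log(K-1)+\mathrm H[N]+\log w-\log(m+w/2),$$

and $\mathrm H[N]-\log m\to1$ as $m\to\infty$. For every large $m$, some $w$ gives the prescribed $h$. ∎

## IV. Informational Architecture

We now minimize $\hat c$ over profiles, beginning with fixed symbol frequencies. Let $\Pi$ be the compact set of possible marginals $\pi$, and define

$$\mathcal H(\pi)=\max_P\big(\mathrm H[P]-\mathrm H[\pi]\big),$$

where $P$ has marginal $\pi$. The maximizer is unique by strict concavity, and $\mathcal H$ is upper semicontinuous.

Let $Z=\xi-\log\pi_X$, where $X\sim\pi$ and $\xi$ is an independent exponential variable of unit mean. For $\theta>\log\max_x\pi_x$, put

$$\log M_\pi(\theta)=\mathbb E\log(\theta+Z)=\sum_x\int_0^{\pi_x}\log(\theta-\log v)\,dv,$$

$$\beta_\pi(\theta)=\mathbb E\frac1{\theta+Z}=\sum_x\int_0^{\pi_x}\frac{dv}{\theta-\log v}. \tag{3}$$

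Finally, define

$$\Gamma(\pi,h)=\sup_\theta\Big\{e^{h-1-\mathcal H(\pi)}M_\pi(\theta)-\theta\Big\},\qquad \Gamma_K(h)=\inf_{\pi\in\Pi}\Gamma(\pi,h). \tag{4}$$

**Proposition 3.** *A profile with marginal $\pi$ and $\hat h\ge h$ has $\hat c\ge\Gamma(\pi,h)$. If $h<1+\mathcal H(\pi)$, the supremum in Eq. (4) is attained at a unique $\theta$, and exactly one profile gives equality. That profile has $\hat h=h$, the entropy-maximizing $P$, and, for the symbols it uses, the Gompertz survival functions*

$$\Phi_x(t)=\exp\big[-a_x(e^{\beta t}-1)\big],\qquad a_x=\theta-\log\pi_x,\quad\beta=\beta_\pi(\theta). \tag{5}$$

*Moreover,*

$$\Gamma(\pi,h)=\frac1{\beta_\pi(\theta)}-\theta,\qquad \partial_h\Gamma(\pi,h)=\theta+\Gamma(\pi,h). \tag{6}$$

**Proof.** Suppose $\hat c<\infty$. For any allowed $\theta$, put $a_x=\theta-\log\pi_x$ and

$$k_x(t)=\frac{\Phi_x(t)\big(a_x-\log\Phi_x(t)\big)}{\theta+\hat c}.$$

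Then $\pi_xk_x(t)$ is a probability density on symbols and durations. The variable $-\log\Phi_X(\mathcal T)$ is exponential with unit mean and independent of $X$. Gibbs' inequality therefore gives

$$\mathrm H[\mathcal T|X]\le-\mathbb E\log k_X(\mathcal T)=1+\log(\theta+\hat c)-\log M_\pi(\theta). \tag{7}$$

Adding $\mathrm H[P]-\mathrm H[\pi]\le\mathcal H(\pi)$ proves the lower bound. Equality in Eq. (7) holds exactly when $-\Phi_x'=k_x$. The solution with $\Phi_x(0)=1$ is the Gompertz function in Eq. (5), with $\beta=1/(\theta+\hat c)$.

Next, $M_\pi'=M_\pi\beta_\pi$ and $M_\pi''=-M_\pi\operatorname{Var}[(\theta+Z)^{-1}]<0$. At the lower end of the range of $\theta$, $M_\pi$ has a positive limit and $\beta_\pi$ diverges. As $\theta\to\infty$, $M_\pi'\to1$. So when $h<1+\mathcal H(\pi)$ there is a unique maximizer, determined by

$$e^{h-1-\mathcal H(\pi)}M_\pi(\theta)\beta_\pi(\theta)=1. \tag{8}$$

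The distributions in Eq. (5) have hazards $\beta(a_x-\log\Phi_x)$. Their overall mean is therefore $\beta^{-1}\mathbb E(\theta+Z)^{-1}=1$. Integrating their densities gives $\beta(\theta+\hat c)=1$. They satisfy Eq. (7) with equality, and Eq. (8) then gives $\hat h=h$ and $\hat c=\Gamma(\pi,h)$.

Conversely, a profile attaining the bound must give equality at every step for this $\theta$, which determines it. The derivative in Eq. (6) follows by differentiating Eq. (4) at its maximizer. ∎

Since $M_\pi(\theta)-\theta$ increases to $\mathbb EZ$, the remaining cases are

$$\Gamma(\pi,h)=\mathrm H[\pi]+1\ \text{ if }h=1+\mathcal H(\pi),\qquad \Gamma(\pi,h)=\infty\ \text{ if }h>1+\mathcal H(\pi).$$

For the uniform marginal $\bar\pi$, the maximizing $\bar P$ is uniform on distinct pairs, and every $a_x$ equals $a=\theta+\log K$. Put

$$b(a)=\int_0^\infty\frac{e^{-s}}{a+s}\,ds,\qquad \chi(a)=1-b(a)-\log\big(a\,b(a)\big).$$

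Integration by parts gives $\mathbb E\log(a+\xi)=\log a+b(a)$. By Eq. (8), $\chi(a)$ is the entropy of the Gompertz density with parameter $a$ and unit mean, and it increases from $-\infty$ to $1$. Thus

$$\Gamma(\bar\pi,h)=\log K+\Psi\big(h-\log(K-1)\big),\qquad\text{where}\quad\Psi\big(\chi(a)\big)=\frac1{b(a)}-a. \tag{9}$$

By Eq. (6), $\Psi'=a+\Psi\le a+1$. Expanding $b(a)=a^{-1}-a^{-2}+2a^{-3}+O(a^{-4})$ gives

$$\chi(a)=1-\frac1{2a^2}+O(a^{-3}),\qquad\Psi(1-d)=1-\sqrt{2d}+O(d). \tag{10}$$

We also need a way to trade entropy for complexity, which we call *adding dead time*. Prolong every occurrence of a most frequent symbol by the same amount, so that the mean duration becomes $e^d$. Then rescale time by $e^{-d}$. With $z=-\log\max_x\pi_x$, the effect on a profile is

$$(\hat h,\hat c)\longmapsto\big(\hat h-d,\ z+e^{-d}(\hat c-z)\big). \tag{11}$$

This lowers the complexity, because $\hat c-z\ge\sum_x\pi_x\int\eta(\Phi_x)>0$.

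**Theorem 1.** *The pairs $(h,c)$ realized by loop-free unifilar hidden semi-Markov processes on $K$ symbols are exactly those with*

$$h<h_{\max},\qquad c\ge\Gamma_K(h).$$

*Every process with $c=\Gamma_K(h)$ is semi-Markov, makes every transition between distinct symbols with positive probability, and has the Gompertz dwell times of Eq. (5).*

**Proof.** The lower bound follows from Propositions 1 and 3. For the rest, fix $h<h_{\max}$.

Parametrizing $\theta$ by $\theta-\log\max_x\pi_x>0$ exhibits $\Gamma(\pi,h)$ as a supremum of lower semicontinuous functions of $(\pi,h)$. Hence a minimizing $\pi$ exists. Let $P$ be its entropy-maximizing pair distribution. Put $P_s=(1-s)P+s\bar P$, with marginal $\pi_s$.

*The minimizer has $h<1+\mathcal H(\pi)$.* Otherwise $h=1+\mathcal H(\pi)$ and $\Gamma_K(h)=\mathrm H[\pi]+1$. Put $d=h_{\max}-h>0$. Conditional entropy is concave in the joint distribution, so replacing $P$ by $P_s$ gains at least $sd$ of symbol entropy. Give all symbols the unit-mean Gompertz density of entropy $1-sd$. The resulting profile has $\hat h\ge h$, and Eq. (10) gives

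$$\hat c=\mathrm H[\pi_s]+\Psi(1-sd)=\mathrm H[\pi]+1-\sqrt{2sd}+O\big(s\log(1/s)\big).$$

For small $s$ this is less than $\Gamma_K(h)$, a contradiction.

*All off-diagonal entries of $P$ are positive.* Suppose not. Then some off-diagonal zero lies in a row with $\pi_x>0$, because an unused symbol also has a zero column. Let $n\ge1$ be the number of such zeros. Replacing $P$ by $P_s$ increases the symbol entropy by

$$\frac{n}{K(K-1)}\,s\log(1/s)+O(s).$$

Keep the optimal densities for the symbols already in use. Give the others exponential densities of mean $1/\log(1/s)$, and restore the unit mean by rescaling time by $1+O(s)$. This changes $\hat c$ by $O(s)$ and the timing entropy by $O(s\log\log(1/s))$.

There remains a surplus of entropy of order $s\log(1/s)$. By Eq. (11), spending it on dead time lowers $\hat c$ by an amount of the same order. This again contradicts minimality.

The optimal profile of Proposition 3 therefore defines an irreducible semi-Markov process. It has a unifilar generator whose hidden state is the previous symbol. Its hazards tend to infinity, so it is loop-free, and it attains $\Gamma_K(h)$. The equality cases of Propositions 1 and 3 show that every process attaining the bound has this form.

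*Every larger value of $c$ occurs.* Keep $P$, and describe each density by $q_x(v)=1/\phi_x(\Phi_x^{-1}(v))$ for $0<v<1$. The mean, complexity, and timing entropy are, respectively,

$$\sum_x\pi_x\int_0^1v\,q_x(v)\,dv,\qquad\sum_x\int_0^1\eta(\pi_xv)\,q_x(v)\,dv,\qquad\sum_x\pi_x\int_0^1\log q_x(v)\,dv .$$

The first two are linear in $q$, and the third is concave.

Let $q^0$ be the optimum. Let $q^*$ describe a unit-mean Gompertz density, and put

$$q_x^1=(1-\varepsilon)q^*+2\varepsilon\delta^{-2}\,\mathbf 1_{\{v<\delta\}}.$$

This has unit mean. Since $h<1+\mathcal H(\pi)$, we can choose $q^*$ and $\varepsilon>0$ so that $\hat h\ge h$ for every $\delta$. The complexity is at least $\varepsilon\log(1/\delta)$. For small $\delta$, some convex combination $q$ of $q^0$ and $q^1$ thus has the desired complexity and has $\hat h\ge h$.

To lower the entropy to $h$, pick a symbol $x$ and three disjoint compact intervals in $(0,1)$. There is a nonzero function $\zeta$, constant on each interval and zero elsewhere, such that replacing $q_x$ by $(1+s\zeta)q_x$ preserves both linear quantities. It takes a negative value, so we may normalize $\min\zeta=-1$. As $s$ runs from $0$ to $1$, the entropy varies continuously and tends to $-\infty$. It therefore takes the value $h$.

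Throughout, the hazards $1/(vq_x(v))$ tend to infinity as $v\to0$, so the process is loop-free. ∎

The optimum has a simple interpretation. Its hazard is $\beta(\theta-\log J)$, an affine function of the surprisal of the current causal state. The process leaves a state faster the more that state costs to remember.

**Corollary 1.** *For two symbols, $\Gamma_2(h)=\log2+\Psi(h)$. The same curve describes the expressions of Ref. [5] on any alphabet: if $c$ is computed from Proposition 1 there and $h$ from the timing entropy rate, the pairs realized by loop-free models are exactly those with $h<1$ and $c\ge\log2+\Psi(h)$.*

**Proof.** For $K=2$ the only marginal is $\bar\pi$, so Eq. (9) applies.

On any alphabet, $Z\ge\log2+\xi$. Take $\theta=a-\log2$ in Eq. (7) and optimize over $a>0$. This gives $\hat c\ge\log2+\Psi(h)$ whenever $\mathrm H[\mathcal T|X]\ge h$. The complexity expression of Ref. [5] is at least Eq. (2), and hence at least $\hat c$. The timing entropy is less than $1$ and at most $\mathrm H[\mathcal T|X]$. This proves the bound.

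The two-symbol examples of Theorem 1 fill the region. In them the hidden state determines the symbol and no counters merge, so the expressions of Ref. [5] agree with Eqs. (1) and (2). ∎

Letting $a\to0$ instead of optimizing gives $\Psi(h)>e^{h-1-\gamma}$, which recovers the bound of Ref. [9]. As $h\to1$, that bound tends to $e^{-\gamma}\approx0.56$, whereas $\Psi(h)\to1$.

Many common dwell-time distributions lie close to our curve. Consider a loop-free process of two symbols that share a log-concave density with standard deviation $\sigma$. Then

$$c-\log2=\operatorname{Cov}\big(\mathcal T,-\log\Phi(\mathcal T)\big)\le\sigma,$$

a known consequence of the Cauchy–Schwarz inequality [14]. Every log-concave density has entropy at least $1+\log\sigma$ [15]. Thus $\Psi(h)\le c-\log2\le e^\gamma\Psi(h)$.

## V. Symmetry Breaking

Equal symbol frequencies maximize randomness, while unequal frequencies make the current symbol cheaper to store. With three or more symbols, this competition produces a phase transition.

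**Theorem 2.** *For each $K\ge3$ there is a critical entropy $h_K=\log(K-1)+\chi(a_K)$, where*

$$1-\frac2K<a_K\le1+\log\frac K2,$$

*with the following properties.*

1. *For $h_K<h<h_{\max}$, the only minimizer in Eq. (4) is $\bar\pi$, and $\Gamma_K$ is given by Eq. (9).*
2. *For $h<h_K$, $\bar\pi$ is not a minimizer.*
3. *At $h_K$, both $\bar\pi$ and a nonuniform distribution are minimizers. The lower left derivative of $\Gamma_K$ there is strictly greater than its right derivative.*

**Proof.** Put $F_\theta(\pi)=\mathcal H(\pi)-\log M_\pi(\theta)$, so that

$$\Gamma(\pi,h)=\sup_\theta\big\{e^{h-1-F_\theta(\pi)}-\theta\big\}.$$

Let $B$ be the set of $h<h_{\max}$ at which $\bar\pi$ is not a minimizer.

*The curves cross in only one direction.* Suppose that $\pi\ne\bar\pi$, that $h<1+\mathcal H(\pi)$, and that $\Gamma(\pi,h)=\Gamma(\bar\pi,h)$. Let $\theta$ and $\bar\theta$ be the two maximizers. The integrand defining $\beta_\pi$ in Eq. (3) is strictly increasing in $v$, so Jensen's inequality gives $\beta_\pi(\theta)>\beta_{\bar\pi}(\theta)$. By Eq. (6),

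$$\frac1{\beta_{\bar\pi}(\bar\theta)}-\bar\theta=\frac1{\beta_\pi(\theta)}-\theta<\frac1{\beta_{\bar\pi}(\theta)}-\theta .$$

The function $1/\beta_{\bar\pi}(\theta)-\theta$ has derivative $\operatorname{Var}[(\theta+Z)^{-1}]/\beta_{\bar\pi}^2>0$. Hence $\theta>\bar\theta$, and Eq. (6) gives

$$\partial_h\Gamma(\pi,h)>\partial_h\Gamma(\bar\pi,h). \tag{12}$$

So if a nonuniform $\pi$ is a minimizer at some $h$, it is strictly better than $\bar\pi$ at every smaller $h$. The set $B$ is thus closed downward. It is also open, since a minimizer has $h<1+\mathcal H(\pi)$ and its curve is continuous there.

*The uniform distribution wins at high entropy.* Let $h=\log(K-1)+\chi(a)$ with $a\ge1+\log(K/2)$. Then $\bar\theta=a-\log K\ge1-\log2$, which is an allowed value for every $\pi$.

The distribution $P$ is supported on distinct pairs, so its relative entropy from $\pi\otimes\pi$ is at least $-\log(1-\sum_x\pi_x^2)$. Consequently,

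$$F_{\bar\theta}(\pi)\le\log\Big(1-\frac1K\Big)+\sum_xf(\pi_x),\qquad f(p)=\eta(p)-\int_0^p\log(\bar\theta-\log v)\,dv,$$

with equality at $\bar\pi$. For $0<p\le1/2$,

$$f''(p)=\frac1p\Big(\frac1{\bar\theta-\log p}-1\Big)\le0 .$$

Thus $F_{\bar\theta}(\pi)\le F_{\bar\theta}(\bar\pi)$, and $h\notin B$.

*Expansion near the uniform distribution.* Write $\pi_x=(1+e_x)/K$, where $\sum_xe_x=0$, and put $m_j=K^{-1}\sum_xe_x^j$. Write $P_{xy}=(1+\varepsilon_{xy})\bar P_{xy}$. The solution of the marginal constraints with least Euclidean norm is

$$\varepsilon_{xy}=\frac{K-1}{K-2}(e_x+e_y).$$

By the implicit function theorem, the entropy maximizer is smooth in $e$. It differs from this solution by an orthogonal vector of size $O(|e|^2)$, which affects the entropy only at fourth order.

Expanding to third order, with $a=\theta+\log K$ and errors $O(|e|^4)$, gives

$$\begin{aligned}
\mathrm H[P]-\mathrm H[\bar P]&=-\frac{K-1}{K-2}\,m_2+\frac{(K-1)^2(K-4)}{3(K-2)^3}\,m_3,\\
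\mathrm H[\pi]-\mathrm H[\bar\pi]&=-\frac{m_2}2+\frac{m_3}6,\\
\log M_\pi(\theta)-\log M_{\bar\pi}(\theta)&=-\frac{m_2}{2a}+\Big(\frac1a-\frac1{a^2}\Big)\frac{m_3}6 .
\end{aligned}$$

Since $M_\pi''<0$, the maximizing $\theta$ is smooth in $(\pi,h)$. By symmetry it differs from $\bar\theta$ by $O(|e|^2)$, which changes the maximum by $O(|e|^4)$. At $h=\log(K-1)+\chi(a)$ we therefore have

$$\Gamma(\pi,h)-\Gamma(\bar\pi,h)=\frac1{b(a)}\Big[\Big(\frac K{K-2}-\frac1a\Big)\frac{m_2}2-D\,\frac{m_3}6\Big]+O(|e|^4), \tag{13}$$

where

$$D=\frac{2(K-1)^2(K-4)}{(K-2)^3}-1-\frac1a+\frac1{a^2}.$$

At $a=1-2/K$ the quadratic term vanishes, while

$$D=\frac{K(K^2-4K+2)}{(K-2)^3}\ne0 .$$

For $K\ge3$, $m_3$ takes both signs. So $\bar\pi$ is not even a local minimizer at this value of $a$. Since $B$ is open and closed downward, $B=(-\infty,h_K)$, with $a_K$ in the stated range. Claims 1 and 2 follow, and $\bar\pi$ is a minimizer at $h_K$.

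*The transition is discontinuous.* Because $a_K>1-2/K$, the quadratic form in Eq. (13) is positive definite for $h$ near $h_K$. For these $h$, $\bar\pi$ is the only minimizer within a fixed neighborhood of itself. The global minimizers for $h\uparrow h_K$ therefore stay outside that neighborhood, and have a limit point $\pi^*\ne\bar\pi$. By lower semicontinuity, $\pi^*$ is a minimizer at $h_K$.

To the left of $h_K$ we have $\Gamma_K\le\Gamma(\pi^*,\cdot)$, and to the right we have $\Gamma_K=\Gamma(\bar\pi,\cdot)$. Equation (12) now proves claim 3. ∎

Below the transition, only a few symbols can be singled out. This reduces Eq. (4) to a minimization over at most four parameters.

**Proposition 4.** *For $K\ge3$, a process attaining $\Gamma_K(h)$ has transition probabilities $\Pr(y|x)=w_y/(1-w_x)$, $y\ne x$, for some probability vector $w$. All but at most four symbols have the same weight, frequency, and dwell-time density.*

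**Proof.** By Theorem 1, $P$ is positive off the diagonal, so $\mathcal H$ and $\Gamma$ are smooth near the minimizer. Lagrange multipliers show that $P$ has product form, and uniqueness shows that it is symmetric. Hence

$$P_{xy}=\kappa w_xw_y,\qquad\pi_x=\kappa w_x(1-w_x),\qquad\sum_xw_x=1 .$$

Put $r_x=(1-w_x)/w_x$. Differentiation gives

$$dF_\theta=\sum_x(\log r_x-\log a_x)\,d\pi_x .$$

At a minimizer, therefore, $a_x=\nu r_x$ for some constant $\nu$. Each $r_x$ is then a zero of

$$\psi(r)=\nu r-\theta+\log\kappa+\log r-2\log(1+r).$$

A symbol with $r_x\le1+\sqrt2$ has $w_x>1/4$, so there are at most three such symbols. On $r>1+\sqrt2$, the function $\psi$ is strictly convex and has at most two zeros. If it has two, the smaller has $\psi'<0$, which is equivalent to $a_x<1-2w_x$.

Suppose two symbols shared this smaller zero. Change their frequencies by $+s$ and $-s$. Both $\kappa$ and the maximizing $\theta$ are even in $s$, and at $s=0$,

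$$\frac{\partial^2F_\theta}{\partial s^2}=\frac2{\pi_x}\Big(\frac1{a_x}-\frac1{1-2w_x}\Big)>0 .$$

This change would lower $\Gamma$. So at most one symbol uses the smaller zero, and all the remaining symbols share the larger one. ∎

For large alphabets, symmetry breaks very close to maximal randomness, and the saving is a constant fraction of the complexity.

**Proposition 5.** *As $K\to\infty$,*

$$h_{\max}-h_K\sim\frac1{2\log^2K},\qquad\text{and}\qquad\Gamma_K(h_{\max}-d)\sim e^{-d}\log K\quad\text{for each fixed }d>0 .$$

**Proof.** Put $L=\log K$ and $s=L^{-4}$. Mix $\bar P$, with weight $1-s$, and the pair distribution of two alternating symbols, with weight $s$. By concavity this loses at most $sL$ of symbol entropy. Some symbol now has frequency at least $s/2$.

Give all symbols the unit-mean Gompertz density with parameter $a'$, and add dead time. For every $d'\ge0$, Eq. (11) gives

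$$\Gamma_K\big(\log(K-1)+\chi(a')-sL-d'\big)\le(1-e^{-d'})\log\frac2s+e^{-d'}\big(L+\Psi(\chi(a'))\big). \tag{14}$$

Fix $0<\varepsilon<1/2$, and take $a=(1-2\varepsilon)L$ and $a'=(1-\varepsilon)L$. By Eq. (10), $\delta=\chi(a')-\chi(a)$ has order $L^{-2}$. Choose $d'=\delta-sL\sim\delta$. The right side of Eq. (14) exceeds the uniform value $L+\Psi(\chi(a))$ by at most

$$(a'+1)\delta-(1-o(1))\,\delta L<0 .$$

Thus $a_K>(1-2\varepsilon)L$ for large $K$. With Theorem 2 this gives $a_K\sim L$, and Eq. (10) proves the first claim.

For the second claim, Eq. (14) with $a'=L$ and a suitable $d'=d-o(1)$ gives the upper bound.

For the lower bound, let $\pi$ be a minimizer at $h=h_{\max}-d$. Then $\mathrm H[\pi]\ge\mathcal H(\pi)>\log(K-1)-d$, so $\mathbb E\log(K\pi_X)\le d+1$. The negative part of $\log(K\pi_X)$ has mean at most $\mathbb E[1/(K\pi_X)]\le1$. Hence $\mathbb E\min(Z,L)\ge L-d-2$. Concavity of the logarithm now gives

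$$\log M_\pi(1)\ge\frac{\log(1+L)}L\,\mathbb E\min(Z,L)\ge\log L-o(1).$$

Taking $\theta=1$ in Eq. (4), and using $\mathcal H(\pi)\le\log(K-1)$, yields $\Gamma_K(h)\ge(1-o(1))e^{-d}L$. ∎

## VI. Conclusion

Within the loop-free class, the entropy rate sets an exact limit on how far the statistical complexity can be reduced. No choice of hidden states passes that limit, and the processes that reach it are semi-Markov with Gompertz dwell times. Proposition 2 shows that a mild-looking assumption of Ref. [5] is responsible: once a counter may revisit a state during a single event, the limit disappears.

One case remains open. Below the transition, the optimal dwell time depends on the symbol being emitted. If it may depend only on the hidden state that precedes the symbol, $\Gamma_K$ is still a lower bound, and it is attained for $K=2$ and for $h\ge h_K$. We have not determined the sharp bound for that subclass when $K\ge3$ and $h<h_K$.
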